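# Support Vectors and Margins of Optimal MLPs: the Minimum Becomes a Product

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Multi-Layer Perceptrons (MLPs) with one hidden layer of hard tanh units which globally minimize the hinge loss with weight decay. Collobert and Bengio (2004) showed that such an MLP is a Support Vector Machine (SVM) in its hidden layer space. We ask how much generalization this link can guarantee. A hard margin SVM trained on $L$ examples, with $k$ support vectors and squared radius-to-margin ratio $Q$, has expected error at most of order $\min(k,Q)/L$. We first show that an optimal MLP with zero hinge loss has error at most $kQ/L$, up to logarithmic factors. We then show that this product is tight up to logarithmic factors, when $k$ is at least of order $\log L$ and the output weight decay is at most $1/L$. In particular, there is a distribution on which, for any large enough width and with high probability, every global minimizer has $O(\log L)$ distinct support vectors and test error $1/2-o(1)$. Finally, we prove that the order $\log L$ cannot be reduced in this statement.

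## 1. Introduction

Two quantities certify that an SVM generalizes: a small number of support vectors, and a margin which is large compared to the radius of the data. Either one is enough (Vapnik, 1998; Hanneke & Kontorovich, 2021). Collobert and Bengio (2004) found both quantities in MLPs. Their Theorem 4 states that an MLP minimizing the hinge loss with weight decay is an SVM in its hidden layer space, and that each hidden unit solves a local SVM problem. They concluded that large margin theory becomes available for MLPs.

The hidden layer, however, is fitted to the same examples as the output layer. Known bounds pay for this with the input dimension (Bartlett, 1998) or with the number of units. Snyder and Vishwanath (2018), whose work is the closest to ours, obtain a rate $Nk/L$ for Leaky-ReLU networks with $N$ units and $k$ support vectors, under a maximum margin assumption. They expect that the factor $N$ can be improved. The aim of this paper is to find the true price for the model of Collobert and Bengio.

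One could hope that exact optimality removes this price, since weight decay leaves the hidden layer little freedom. Existing negative results do not exclude this. Margin lower bounds for voting classifiers (Grønlund et al., 2019) do not concern the minimizers of a weight decay cost. The failures of near-maximum-margin networks found by Glasgow et al. (2023) come with no control of the number of support vectors. We construct problems on which *every global minimizer* fails, although it has few support vectors and a large margin.

After fixing the framework in Section 2, we derive in Section 3 the bound $kQ/L$, up to logarithms, for minimizers with zero hinge loss. In Section 4 we build a small set of examples which fixes the minimal cost, but leaves a large discrete family of minimizers. Section 5 uses this family to match the bound up to logarithms, provided $k$ is at least of order $\log L$ and the output weight decay is at most $1/L$. Section 6 extends the example to linearly separable problems, and draws a consequence for training on subsets. Section 7 shows that order $\log L$ support vectors are necessary for all minimizers to fail in this way.

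## 2. Framework Definition

The training set $(x_l,y_l)_{l=1\dots L}$ is drawn i.i.d., with $y_l\in\{-1,1\}$ and $L\ge2$. We write $(t)_+=\max(0,t)$. An MLP of width $N$ computes

$$f(x)=b+\sum_{i=1}^N w_i\,h(v_i\cdot x+d_i),\qquad h(t)=(t+1)_+-(t-1)_+-1. \tag{1}$$

Given $\mu,\nu>0$, a *minimizer* is a global minimizer of the cost (11) of Collobert and Bengio, namely

$$J=\frac\mu2\|w\|^2+\frac\nu2\sum_i\|v_i\|^2+\frac HL,\qquad H=\sum_{l=1}^L\bigl(1-y_lf(x_l)\bigr)_+ . \tag{2}$$

The test error is $\operatorname{err}(f)=P(yf(x)\le0)$.

A *support vector* is a training example with $y_lf(x_l)\le1$. This includes every example with a non-zero Lagrange multiplier. Repeated examples are counted once.

A unit is *live* if $w_i\neq0$. With $N_0$ live units, the hidden layer space lies in a ball of radius $R=\sqrt{N_0}$, and the margin is $\rho=2/\|w\|$. We call

$$Q=4R^2/\rho^2=N_0\|w\|^2$$

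the *ratio* of the MLP. Note that $\|w\|_1^2\le Q$.

For a hard margin SVM in a fixed feature space, the leave-one-out argument bounds the expected error by a constant times $E[\min(k,Q)]/L$ (Vapnik, 1998). This is the guarantee we would like to transfer. In what follows, $C$ and $c$ are positive absolute constants whose values may change.

## 3. A Note on the Span of the Support Vectors

At a minimizer, each $v_i$ lies in the span of the inputs of the support vectors. Otherwise we could slightly shrink its orthogonal component. This leaves the outputs on the support vectors unchanged, keeps the other examples outside the margin, and decreases $J$.

We thus consider networks with $M$ units whose weights $v_i$ lie in a fixed subspace of dimension at most $k$, and we count their behaviors as in Bartlett et al. (1998). Two classical facts are needed.

- A family of $m$ polynomials of degree at most two in $p$ variables has at most $(Cm)^p$ sign patterns (Warren, 1968).
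- Suppose a class of sets has at most $\Pi$ traces on any $2m$ points, and $\alpha m\ge8$. The probability that some set of mass larger than $\alpha$ avoids $m$ i.i.d. points is at most $2\Pi\,2^{-\alpha m/2}$ (Blumer et al., 1989).

Assume $1\le k,M$ and $kM\le L/2$. On $2L$ examples, the affine forms $v_i\cdot x+d_i\pm1$ have $L^{O(kM)}$ joint sign patterns. Given such a pattern, each $yf(x)-\frac12$ is quadratic in at most $(k+2)M+1$ parameters. The sets $\{yf(x)\le\frac12\}$ therefore have $L^{O(kM)}$ traces.

Now choose $k$ training indices, condition on these examples, and apply the second fact to the other examples, with the span of the chosen inputs as subspace. A union bound over the indices, $k$ and $M$ gives the following lemma, which is trivial when $kM>L/2$.

**Lemma 1** *With probability at least $1-\delta$, the following holds for all $k,M\ge1$. If $f$ has at most $M$ units, all its $v_i$ lie in the span of $k$ training inputs, and $y_lf(x_l)>\frac12$ for all $l$, then*

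$$P\bigl(yf(x)\le\tfrac12\bigr)\le C\,\frac{kM\ln L+\ln(1/\delta)}L .$$

To replace the width by the ratio, we sample units, as in Schapire et al. (1998). Let $f$ be a minimizer with $H=0$, $w\ne0$ and ratio at most $Q$, where $Q\ge1$. Draw $M=\lceil8Q\ln(8L)\rceil$ units independently, with probabilities $|w_i|/\|w\|_1$. Give them output weights $\operatorname{sign}(w_i)\|w\|_1/M$, keep $b$, and call the result $\tilde f$. By Hoeffding's inequality, for each $x$,

$$P\bigl(|\tilde f(x)-f(x)|\ge\tfrac12\bigr)\le2e^{-M/(8Q)}\le\frac1{4L}.$$

By a union bound and Markov's inequality, some draw satisfies $|\tilde f-f|<\frac12$ on all training inputs, and outside a set of test mass $1/L$. Lemma 1 applies to this $\tilde f$, and $\operatorname{err}(f)\le P(y\tilde f(x)\le\frac12)+1/L$. Lemma 1 also applies to $f$ itself, with a single unit if $w=0$. We obtain:

**Theorem 1** *For any distribution, with probability at least $1-\delta$, the following holds for all $k,Q\ge1$. Every minimizer with zero hinge loss, at most $k$ support vectors and ratio at most $Q$ satisfies*

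$$\operatorname{err}(f)\le C\,\frac{k\,\min(N,\,Q\ln L)\,\ln L+\ln(1/\delta)}{L}.$$

This is a bound of the type given by Bartlett (1998), with $k$ in place of the input dimension. It uses optimality only through the span of the support vectors, and may thus look very loose. The next two sections show that it is not.

## 4. A Very Rigid MLP

Fix integers $n\ge2$, $T\ge2$ and $K\ge T^2$. We assume in this section that

$$N\ge8K,\qquad\mu\le\frac1L,\qquad\nu=\frac{\mu T^4}{64K^2n}. \tag{3}$$

Inputs are written $x=(z,z',\xi)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$. Let $e_j$ and $e'_j$ be the basis vectors of the first two blocks, and let $o=T(e_1+e'_1)$. We define $4n+8$ examples, called *anchors*:

- the *inner* anchors $(\pm e_j,+1)$ and $(\pm e'_j,-1)$, for $j=1\dots n$;
- the *outer* anchors $(so\pm2e_2,-1)$ and $(so\pm2e'_2,+1)$, for $s=\pm1$.

Let $\varphi_\tau(t)=\min((t)_+,\tau)$. A *committee* is a function

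$$f(x)=\frac1{2K}\Bigl[\sum_{i\in A}\varphi_T(\sigma_i\cdot z)-\sum_{i\in B}\varphi_T(\sigma_i\cdot z')\Bigr],\qquad\sigma_i\in\{-1,1\}^n, \tag{4}$$

where $A$ and $B$ are disjoint index sets of size $4K$. We require that, within each of $A$ and $B$, every coordinate takes each sign $2K$ times, and the first two coordinates take each of the four sign pairs $K$ times.

A committee is an MLP with $8K$ live units: take $b=0$, $w_i=\pm T/(4K)$, $d_i=-1$, and $v_i=2\sigma_i/T$ placed in the relevant block. Its ratio is $4T^2$. By (3) we have $\mu w_i^2=\nu\|v_i\|^2$, so its weight decay terms sum to

$$\sqrt{\mu\nu}\sum_i|w_i|\,\|v_i\|=4\sqrt{n\mu\nu}. \tag{5}$$

It satisfies $yf(x)=1$ on all anchors. For instance, $f(e_j)=2K/(2K)=1$ and $f(o+2e_2)=(T-1)-T=-1$.

Suppose now that the training set contains all the anchors, and that some committee has zero hinge loss on it. We determine all the minimizers in three steps.

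**The inner anchors fix the cost.** As in the study of ReLU networks by Savarese et al. (2019), we bound the weights from below using second differences. Take any MLP. Since $h$ is odd, we may change the sign of $(w_i,v_i,d_i)$ so that $d_i\le0$. The identity

$$(a+t)_++(a-t)_+-2(a)_+=(|t|-|a|)_+ \tag{6}$$

gives

$$\Delta(d,t):=h(d+t)+h(d-t)-2h(d)=(|t|-|d+1|)_+-(|t|-|d-1|)_+ .$$

For $d\le0$ we thus have $0\le\Delta(d,t)\le|t|$. When $t\neq0$, the upper bound is reached exactly when $d=-1$ and $|t|\le2$.

Let $\Lambda$ be the sum of $yf(x)$ over the $4n$ inner anchors, so that $\Lambda\ge4n-H$. Let $u_i$ and $u'_i$ be the first two blocks of $v_i$. The bias $b$ and the terms $h(d_i)$ cancel, and

$$\Lambda=\sum_iw_i\sum_{j=1}^n\bigl[\Delta(d_i,u_{ij})-\Delta(d_i,u'_{ij})\bigr].$$

The contribution of unit $i$ is at most $|w_i|\|u_i\|_1$ if $w_i>0$, and at most $|w_i|\|u'_i\|_1$ if $w_i<0$. In both cases it is at most $\sqrt n\,|w_i|\|v_i\|$. Therefore

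$$J\ge\sqrt{\mu\nu}\sum_i|w_i|\|v_i\|+\frac HL\ge\sqrt{\frac{\mu\nu}n}\,\Lambda+\frac HL\ge4\sqrt{n\mu\nu}+\Bigl(\frac1L-\sqrt{\frac{\mu\nu}n}\Bigr)H. \tag{7}$$

The coefficient of $H$ is positive, since $\sqrt{\mu\nu/n}=\mu T^2/(8Kn)<1/L$. Comparing with (5), the minimum of $J$ exists and equals $4\sqrt{n\mu\nu}$. Every minimizer has $H=0$ and gives equality throughout (7).

**The inner anchors fix the first kink of each unit.** Consider a minimizer. Equality in (7) gives $\mu w_i^2=\nu\|v_i\|^2$ for all $i$, and $yf(x)=1$ on the inner anchors.

If $w_i>0$, it also gives $\|u_i\|_1=\sqrt n\|v_i\|$. Hence $v_i=(t_i\sigma_i,0,0)$ with $t_i>0$ and $\sigma_i\in\{-1,1\}^n$. It further gives $\Delta(d_i,t_i)=t_i$, so that $d_i=-1$ and $t_i\le2$. If $w_i<0$, the same holds in the second block.

Call these two sets of units $A$ and $B$. With $m_i=|w_i|t_i>0$ and $T_i=2/t_i\ge1$, we have for some constant $\beta$

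$$f(x)=\beta+\sum_{i\in A}m_i\varphi_{T_i}(\sigma_i\cdot z)-\sum_{i\in B}m_i\varphi_{T_i}(\sigma_i\cdot z'). \tag{8}$$

The equalities on the inner anchors read, for all $j$ and $s=\pm1$,

$$\sum_{i\in A,\ \sigma_{ij}=s}m_i=1-\beta,\qquad\sum_{i\in B,\ \sigma_{ij}=s}m_i=1+\beta. \tag{9}$$

**The outer anchors fix the second kink.** By (6) and $T\ge2$, the second difference of $\varphi_\tau$ with step $2$ equals $-(2-|T-\tau|)_+$ at the point $T$, and zero at the point $-T$. Define

$$E^A_s=\sum_{i\in A,\ \sigma_{i1}=s}m_i\,(2-|T-T_i|)_+ ,$$

and define $E^B_s$ in the same way. As $H=0$, we have

$$\begin{aligned}-2&\ge f(so+2e_2)+f(so-2e_2)=2f(so)-E^A_s,\\ 2&\le f(so+2e'_2)+f(so-2e'_2)=2f(so)+E^B_s.\end{aligned} \tag{10}$$

Thus $E^A_s+E^B_s\ge4$. But (9) gives $E^A_s\le2(1-\beta)$ and $E^B_s\le2(1+\beta)$. All these inequalities are therefore equalities. This forces $T_i=T$ for every live unit, and $yf(x)=1$ on the outer anchors.

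The first line of (10) now gives $f(so)=-\beta$, whereas (8) and (9) give $f(so)=(1-2T)\beta$. Hence $\beta=0$. Moreover $\|v_i\|=2\sqrt n/T$, so that

$$|w_i|=\sqrt{\nu/\mu}\,\|v_i\|=\frac T{4K},\qquad m_i=\frac1{2K}.$$

By (9), each coordinate takes each sign $2K$ times in $A$ and in $B$. Finally, $f(o+2e_2)=-1$ says that exactly $K$ units of $A$ have $(\sigma_{i1},\sigma_{i2})=(1,-1)$. This determines the counts of the three other pairs. The same argument applies to $B$, and we have proved:

**Theorem 2** *Assume (3). Suppose that the training set contains all the anchors, and that some committee has zero hinge loss on it. Then minimizers exist. Each of them computes a committee with zero hinge loss, and has exactly $8K$ live units and ratio $4T^2$.*

Additional width is thus never used. All live output weights have the same magnitude, so the minimizers even have the form of the "Simple MLP" of Collobert and Bengio, up to scale. Most importantly, the signs $\sigma_{ij}$ are almost unconstrained, and all admissible choices have the same weight decay cost. Examples far from the margin can select them without ever becoming support vectors.

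## 5. Storing Labels outside the Margin

We first need to know how many labels a vote of sign vectors can store with a good margin. Related questions were studied through discrepancy by Alon et al. (2021). Here we use the Fourier expansion of the majority function.

Let $r=2m+1$, and let $\chi_S(a)=\prod_{j\in S}a_j$. The majority function on $\{-1,1\}^r$ has coefficients $\hat M(S)=0$ for even $|S|$. For $|S|=2j+1$ (O'Donnell, 2014, Theorem 5.19),

$$|\hat M(S)|=4^{-m}\binom{2m}m\binom mj\Big/\binom{2m}{2j}.$$

Using $\binom{2j}j\ge4^j/\sqrt{4j+1}$, which follows by induction, we get

$$\hat M(S)^2=16^{-m}\,\frac{\binom{2m}m}{\binom{2m}{2j}}\binom{2j}j\binom{2m-2j}{m-j}\ge\frac{2^{1-r}}r. \tag{11}$$

Take at most $p$ vectors $a_l\in\{-1,1\}^r$, no two of them equal or opposite, with arbitrary labels $y_l$. For a probability vector $q$, let $F(\omega)=\sum_lq_ly_l\operatorname{sign}(a_l\cdot\omega)$, where $\omega\in\{-1,1\}^r$. We have

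$$\sum_{|S|\text{ odd}}\chi_S(a)\chi_S(a')=2^{r-1}\bigl(\mathbf 1[a=a']-\mathbf 1[a=-a']\bigr).$$

For uniform $\omega$, Parseval's identity and (11) thus give

$$E\,F(\omega)^2=\sum_{|S|\text{ odd}}\hat M(S)^2\Bigl(\sum_lq_ly_l\chi_S(a_l)\Bigr)^2\ge\frac{\|q\|^2}r\ge\frac1{rp}.$$

Since $F$ is odd, $\max F\ge\gamma:=1/\sqrt{rp}$.

We conclude with the usual minimax and sampling argument (Freund, 1995). By the minimax theorem, some distribution of $\omega$ satisfies $E[y_l\operatorname{sign}(a_l\cdot\omega)]\ge\gamma$ for all $l$. Draw $K$ independent copies. For each $l$, the average is below $\gamma/2$ with probability at most $e^{-K\gamma^2/8}$. Hence, if there are at most $L$ vectors and $K\ge64\,rp\ln L$, there exist $\omega_1,\dots,\omega_K$ such that

$$\frac1K\sum_{j=1}^Ky_l\operatorname{sign}(a_l\cdot\omega_j)\ge\frac\gamma2\qquad\forall l. \tag{12}$$

**The distribution.** Let $L$ be large, and let the integer $k$ and $\varepsilon\in(0,1)$ satisfy

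$$25\ln L\le k\le\min(\varepsilon,1-\varepsilon)\,\frac L{2\ln L}. \tag{13}$$

Let $r$ be the smallest odd integer with $2^r\ge L^3$, so that $r\le5\ln L$. Set

$$G=\Bigl\lfloor\frac{k-16}{4r}\Bigr\rfloor,\quad n=Gr+2,\quad p=\frac{2\varepsilon L}G,\quad T=\lceil8\sqrt{rp}\rceil,\quad K=T^2\lceil\ln L\rceil .$$

Then $G\ge1$ and $k/(16r)\le G\le k/(4r)$. There are $4n+8\le k$ anchors.

Split the coordinates $3,\dots,n$ of the first block into $G$ groups of size $r$. For $a\in\{-1,1\}^r$, let $a^{(g)}$ be $a$ placed in group $g$, with zeros elsewhere. An example is drawn as follows.

- With probability $1-\varepsilon$, it is a uniformly chosen anchor.
- With probability $\varepsilon$, it is a *filler*. We draw $g$, $a$ and $y$ uniformly and independently, and set

$$z=T\bigl(r(e_1+e_2)+a^{(g)}\bigr),\qquad z'=\Bigl(T-\frac T{4K}\Bigr)e'_1,\qquad\xi=y .$$

We take $\mu$ and $\nu$ as in (3). The condition on $\nu$ is no restriction, since multiplying all inputs by $\kappa$ is equivalent to dividing $\nu$ by $\kappa^2$.

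**Committees on fillers.** On a filler, $\sigma_i\cdot z$ is an odd multiple of $T$, so each $\varphi_T(\sigma_i\cdot z)$ equals $0$ or $T$. It equals $T$ for the $K$ units of $A$ beginning with $(1,1)$, and $0$ for the $K$ units beginning with $(-1,-1)$. Let $A'$ be the set of the $2K$ other units of $A$. The sum over $B$ in (4) contributes $-(T-T/(4K))$. Therefore

$$f(x)=\frac T{4K}\Bigl(1+\sum_{i\in A'}\operatorname{sign}(\sigma_i\cdot a^{(g)})\Bigr). \tag{14}$$

The term in parentheses is odd, whereas $4K/T$ is an even integer. Thus *no committee takes the value $0$, $1$ or $-1$ on a filler*.

A committee also ignores $\xi$, and the label of a filler is independent of $(z,z')$. Hence every committee has test error $\varepsilon/2$.

**Some committee fits the training set.** Consider three bad events.

1. Some anchor is missing. This has probability at most $ke^{-(1-\varepsilon)L/k}\le1/L$.
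2. Two fillers have equal or opposite vectors $a$. This has probability at most $L^22^{-r}\le1/L$.
3. Some group receives more than $p$ fillers. By Chernoff's bound, this has probability at most $Ge^{-\varepsilon L/(3G)}$. It is at most $1/L$, because $\varepsilon L/G\ge8\ln L$.

Suppose that none of them occurs. Apply (12) in each group, and concatenate the results into $\omega_1,\dots,\omega_K\in\{-1,1\}^{Gr}$. Use for both $A$ and $B$ the $4K$ vectors

$$(1,-1,\omega_j),\quad(-1,1,\omega_j),\quad(1,1,-\omega_j),\quad(-1,-1,-\omega_j),\qquad j=1\dots K.$$

They define a committee. By (12) and (14), each training filler satisfies

$$y_lf(x_l)\ge\frac{T\gamma}4-\frac T{4K}\ge2-\frac14>1 .$$

Theorem 2 therefore applies, and every minimizer is a committee with $H=0$. On a training filler it has $y_lf(x_l)\ge1$, and equality is impossible by (14). Its support vectors are thus exactly the anchors. Since $4T^2=\Theta(r^2\varepsilon L/k)$, this gives our main result.

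**Theorem 3** *Let $L$ be large enough, let $k$ and $\varepsilon$ satisfy (13), and let $0<\mu\le1/L$ and $\nu>0$. There exist a finitely supported distribution and a number $Q=\Theta(\varepsilon L\ln^2L/k)$ with the following property. For any width $N\ge2Q\lceil\ln L\rceil$, with probability at least $1-3/L$, minimizers exist, and every minimizer has zero hinge loss, at most $k$ support vectors, ratio $Q$, and*

$$\operatorname{err}(f)=\frac\varepsilon2\ge c\,\frac{kQ}{L\ln^2L}.$$

Thus Theorem 1 is tight up to a factor $\ln^4L$. As $\varepsilon$ varies, $Q$ covers, up to constant factors, the whole range from $\ln^3L$ to $L\ln^2L/k$. At the smallest allowed width the error is at least $c\,kN/(L\ln^3L)$. In this model, the factor $N$ in a bound of the form $Nk/L$ can therefore only be improved by logarithms.

Two cases are worth noting. In both we take $\varepsilon=1-2k\ln L/L$, so that the test error is $1/2-o(1)$.

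- With $k=\lceil\sqrt L\ln L\rceil$, both SVM certificates $k/L$ and $Q/L$ are $O(\ln L/\sqrt L)$.
- With $k=\lceil25\ln L\rceil$, every minimizer has $O(\ln L)$ support vectors. Even counted with repetitions, their number is $O(\ln^2L)$ with high probability.

## 6. Extension to Separable Problems and to Working Sets

Our construction relies on exact equalities, but its conclusion is stable. Fix the width $N=8K$. Move each input of the support by at most $\eta$, keeping labels and probabilities. Consider a training set which avoids the three bad events, and any sequence of minimizers of its perturbed versions as $\eta\to0$.

The cost of a minimizer is at most $1$, so $w$ and the $v_i$ stay bounded. Each $d_i$ can be clipped to a fixed interval without changing any output on the support. The bias $b$ is bounded too, because both labels occur. (The same bounds show that minimizers exist.) By continuity of $J$, any limit point minimizes the unperturbed cost.

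Such a limit has $yf(x)=1$ on the anchors, $yf(x)>1$ on the training fillers, and $f(x)\ne0$ on all fillers. As there are finitely many training sets, we obtain:

**Theorem 4** *In the setting of Theorem 3, let $N=2Q\lceil\ln L\rceil$. There is $\eta>0$ such that the following holds after any displacement of the inputs of the support by at most $\eta$. With probability at least $1-3/L$, every minimizer makes no training error, has at most $k$ support vectors and ratio at most $2Q$, and has test error $\varepsilon/2$.*

In particular, we may set $\xi=\eta y$ on the anchors (before rescaling, for a small enough $\eta$). The problem is then noise-free and *linearly separable*, with a small margin, in dimension $2n+1\le k/2$. A linear hard margin SVM has expected error at most $k/L$ on it, by the leave-one-out bound in terms of the dimension (Vapnik, 1998). The optimal MLP has at most $k$ support vectors, and yet it can be at chance level.

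Collobert and Bengio also proposed to carry SVM training techniques over to MLPs. One of these techniques discards examples and retrains on a working set which contains the support vectors. Consider the case $k=\lceil25\ln L\rceil$ above, where every minimizer has error at least $0.49$ for large $L$. Fix any rule which maps a subset of the training examples to an MLP.

We apply the compression argument of Littlestone and Warmuth (1986). The probability that some subset of size at most $L/5$ is mapped to an MLP with no training error and with test error at least $0.49$ is at most

$$\sum_{j\le L/5}\binom Lj\,0.51^{4L/5}\le e^{(0.501-0.538)L}.$$

Thus, with probability $1-O(1/L)$, the rule cannot produce a minimizer from any fifth of the training set, although each minimizer has only $O(\ln L)$ support vectors.

## 7. A Justification of the Logarithm

We now show that the assumption $k\ge25\ln L$ has the right order. Suppose that minimizers exist, and that all of them have $H=0$ and at most $k$ support vectors.

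Call $(i,l)$ a *kink pair* if $l$ is a support vector and $|v_i\cdot x_l+d_i|=1$. Choose a minimizer with the most support vectors and, among these, with the most kink pairs. The *type* of unit $i$ records, for each support vector, which of the five sets

$$(-\infty,-1),\quad\{-1\},\quad(-1,1),\quad\{1\},\quad(1,\infty)$$

contains $v_i\cdot x_l+d_i$. There are at most $5^k$ types.

Take a type shared by $m>k+4$ units. Stack their parameters $(w_i,v_i,d_i)$ as the rows of a matrix $P$. Writing $v_i$ in an orthonormal basis of the span of the support vectors, $P$ has at most $k+2$ columns. We replace $P$ by $OP$, where $O\in SO(m)$ fixes the vector $\mathbf 1$ of ones.

This preserves the weight decay terms. For a support vector $l$, let $\pi_l$ be the vector of the $m$ values $v_i\cdot x_l+d_i$, and let $\bar w$ be the vector of the $m$ output weights. These units contribute $\bar w\cdot\pi_l$ or $\pm\bar w\cdot\mathbf 1$ to $f(x_l)$, according to their type. Both expressions are invariant under $O$. If $\pi_l=\pm\mathbf 1$, then $\pi_l$ is itself invariant, so kink pairs persist.

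Move $O$ continuously from the identity. Until a new support vector or a new kink pair appears, the types and the cost do not change. At the first such event, continuity would give a minimizer with more support vectors, or with the same support vectors and more kink pairs. This contradicts our choice. As the group of such $O$ is connected, every $OP$ gives a minimizer with the same support vectors and types.

The centered columns of $P$ span a subspace of $\mathbf 1^\perp$ of dimension at most $k+2$. Some $O$ maps it into the vectors of $\mathbf 1^\perp$ supported on the first $k+3$ coordinates. All other rows of $OP$ then equal the mean row.

Treating each type in turn, we reach a minimizer with at most $(k+4)5^k$ distinct units. Identical units can be merged without changing the function, so Lemma 1 gives:

**Theorem 5** *For any distribution and any width, with probability at least $1-\delta$, the following holds for all $k\ge1$. If minimizers exist, and all have zero hinge loss and at most $k$ support vectors, then one of them satisfies*

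$$\operatorname{err}(f)\le C\,\frac{k^25^k\ln L+\ln(1/\delta)}L .$$

For all minimizers to have constant error in this setting, with constant probability, we thus need $k\ge(1-o(1))\log_5L$. By Theorem 3, $k=\lceil25\ln L\rceil$ is enough.

This exponential behavior does not occur with one hidden layer of ReLU units, as a standard Carathéodory argument shows (see Bach, 2017). Under the same assumptions, take a minimizer with the most support vectors, and then with the fewest live units. Suppose it has more than $k$ live units. Then some non-zero vector $(\lambda_i)$, indexed by these units, satisfies $\sum_i\lambda_iw_i(v_i\cdot x_l+d_i)_+=0$ on all support vectors.

Multiply $(w_i,v_i,d_i)$ by $\sqrt{1+t\lambda_i}$. The outputs on the support vectors do not change. The weight decay terms are affine in $t$, hence constant by optimality at $t=0$. We can then move $t$ until a unit vanishes or a new support vector appears, which is a contradiction.

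Some minimizer thus has at most $k$ live units. The proof of Lemma 1 holds for ReLU units as well, so its error is $O((k^2\ln L+\ln(1/\delta))/L)$. Table 1 summarizes the comparison.

| Model | Support vectors needed for all minimizers to have constant error |
|---|---|
| Hard margin SVM, fixed features | $\Omega(L)$ |
| One hidden layer, ReLU | $\Omega(\sqrt{L/\ln L})$ |
| One hidden layer, hard tanh | $\Theta(\ln L)$ |

*Table 1. All minimizers are assumed to have zero hinge loss. The first line is the classical compression bound. The last line combines Theorems 3 and 5.*

## 8. Conclusion

In this paper, we have measured how far the link between optimal MLPs and SVMs can be pushed. For one hidden layer of hard tanh units and zero hinge loss, the SVM rate $\min(k,Q)/L$ becomes $kQ/L$. In the range of Theorem 3, this is tight up to logarithmic factors, even for the best global minimizer. The support vectors fix the cost and the position of the kinks, while the remaining examples choose among many hidden layers of equal cost.

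Our results concern exact minimizers, and do not say which MLP gradient descent finds. It also remains to close the logarithmic gap between Theorems 1 and 3, and to decide whether the smooth hyperbolic tangent behaves like its hard version.
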